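# Deterministic streaming k-means with deletions: the memory-approximation tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory that a deterministic one-pass algorithm needs to approximate Euclidean $k$-means on a multiset of points subject to insertions and deletions. For an approximation factor $2\le b\le\log k$, the answer is $k^{1+\Theta(1/b)}$ bits, up to factors polynomial in the dimension and in the logarithms of the stream length and coordinate range. The lower bound holds in dimension $O(\log k)$, on streams of length $\mathrm{poly}(k)$. For a factor $1+\varepsilon$ with $k\ge\varepsilon^{-6}$, we prove a lower bound of $k^{\Omega(1/\sqrt\varepsilon)}$ bits, although randomized algorithms need memory only nearly linear in $k$. Both lower bounds also hold without deletions if the stored summary must be independent of the order of the input. The upper bound is a linear sketch and concerns memory only: the sketch is not explicit, and it is decoded by exhaustive search.

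## 1 Introduction

A data set that does not fit in memory is usually clustered through a summary, built in pieces and combined. Ailon, Jaiswal and Monteleoni [AJM09] gave such a method for the $k$-means objective. They placed $k$-means++ [AV07] and a bi-criterion variant inside the divide-and-conquer scheme of Guha *et al.* [GMMM+03], and worked out a tradeoff between memory and approximation. With $r$ levels, they store about $kn^{1/r}$ of the $n$ points and lose a factor $2^{O(r)}\log k$. Their summary depends on where the stream is cut into blocks, and each level adds error.

Ideally a summary would be a function of the data alone. The hierarchy would then cost nothing, and the guarantee would hold with certainty. If the summary also supported subtraction, points could be withdrawn. Later work removed the tradeoff almost entirely, obtaining a factor $1+\varepsilon$ with memory nearly linear in $k$. But each of those algorithms either is randomized or depends on the order of an insertion-only stream.

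In this work we show that a tradeoff is unavoidable when both freedoms are taken away, and we find its form. Consider deterministic algorithms that either allow deletions or keep a summary independent of the order of insertions. Points lie in $\{1,\dots,\Delta\}^d$ and may repeat. Below, $c$ and $c'$ are positive absolute constants.

1. A $b$-approximation that outputs $ak$ centers needs $\Omega(k^{1+c/b}/(ab)^2)$ bits, already for $d=O(\log k)$ and $n=\mathrm{poly}(k)$ (Theorem 2.5).
2. For every $b\ge2$, a $b$-approximation with $k$ centers is possible with $k^{1+c'/b}\,\mathrm{poly}(d,\log n\Delta)$ bits (Theorem 3.6).
3. A $(1+\varepsilon)$-approximation needs $\Omega(k^{c/\sqrt\varepsilon})$ bits when $\varepsilon\le1/10$ and $k\ge\varepsilon^{-6}$, already for $d=O(\varepsilon^{-3}\log k)$ and $n=k^{O(1/\varepsilon)}$ (Theorem 2.6). For each fixed $\varepsilon$, memory polynomial in $k$, $d$ and $\log n\Delta$ suffices (Theorem 3.6).

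So when $d$ and $\log n\Delta$ are large constant multiples of $\log k$, the best factor attainable with $k\,\mathrm{polylog}(k)$ bits is $\Theta(\log k/\log\log k)$. The logarithmic factor familiar from $k$-means++ is almost exactly the limit here, even if the algorithm may output $O(k\log k)$ centers, as $k$-means# does.

The lower bounds allow unlimited computation, and the upper bounds make no claim about running time.

### 1.1 Related work

For insertion-only streams, merge-and-reduce [HM04] with small coresets [FL11] gives a factor $1+\varepsilon$ in $k\,\mathrm{poly}(d,\log n,1/\varepsilon)$ words. It becomes deterministic if the coresets are found by exhaustive search. Randomized algorithms remove the dependence on $n$ [CWWZ25, WWXZ26]. Our lower bounds therefore cannot extend to all deterministic insertion-only algorithms.

Clustering with deletions was studied in [Ind04, FS05, BFLSY17]. Hu *et al.* [HSYZ18] give a randomized $(1+\varepsilon)$-approximation for $k$-means with memory nearly linear in $k$. Guo *et al.* [GJK+26] give randomized algorithms that withstand adaptive inputs, including a constant approximation for $k$-median with memory nearly linear in $k$. Indyk and Price [IP11] connect $k$-median to compressed sensing. Gribonval *et al.* [GBKT21] analyze linear sketches for $k$-means of size about $k^2d$, under a separation constraint on the centers. We assume no separation.

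Known space lower bounds for Euclidean clustering, such as [ZTHH24], are at most $k$ times a polynomial in $d$, $\log n\Delta$ and $1/\varepsilon$. We know of no earlier lower bound with a larger power of $k$.

We use several existing ideas. Ganguly [Gan08] and Li, Nguyen and Woodruff [LNW14] reduce streaming algorithms with deletions to linear sketches. Reductions for shorter streams, which cut the stream into blocks and fix the states between them, appear in [HLY19, JLY26]. Lemma 2.2 is a self-contained version for our setting. The instance in Section 2.2 is related to the use of cosets of codes by Khot and Naor [KN06]. Section 2.3 uses the polynomial argument of Nisan and Szegedy [NS94], lifted in the spirit of Sherstov's pattern matrices [She11]. Our sketch combines random signs [AMS96], ball-based hashing [AI06], Maurey's sampling argument [Pis81] and shifted grids [Cha98]. Partitions in which each small ball meets few cells were used for streaming in [CJKVY22].

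#### 1.1.1 Preliminaries

Let $D(x,\mathcal C)$ be the Euclidean distance from $x$ to the set $\mathcal C$. For a multiset or probability vector $P$, the potential is $\phi_{\mathcal C}(P)=\sum_xP(x)D(x,\mathcal C)^2$. Its minimum over $\mathcal C\subset\mathbb R^d$ with $|\mathcal C|\le k$ is $\mathrm{OPT}(P)$. We write $|\cdot|$ for the Euclidean norm of a vector, and assume $2\le k\le n$.

A deterministic algorithm with $S\ge1$ bits of memory has at most $2^S$ states. Its next state is a function of its state and the next update, and its output is a function of its final state. These functions may depend arbitrarily on $k,d,\Delta$ and a bound $n$ on the stream length.

**Definition 1.1** ($(a,b)$-approximation)**.** An algorithm is an $(a,b)$-approximation if it always outputs at most $ak$ centers $\mathcal C$ with $\phi_{\mathcal C}(P)\le b\cdot\mathrm{OPT}(P)$, where $P$ is the final multiset. When $a=1$ we call it a $b$-approximation.

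**Definition 1.2** (Dynamic, order-oblivious)**.** An algorithm is *dynamic* if an update may insert a point or delete a copy of a point that is present. It is *order-oblivious* if it accepts insertions and its state depends only on the multiset inserted.

For a finite set $U$ and a subspace $F\subseteq\mathbb R^U$, define
$$\|z\|_F=\min\{\|e\|_1: z-e\perp F\}=\max\{\langle f,z\rangle: f\in F,\ \|f\|_\infty\le1\}.\tag{1}$$
The second equality is linear programming duality. We write $\mathrm{avg}(f^2)$ for the average of $f^2$ over $U$.

## 2 Lower bounds: Hiding clusters from a deterministic summary

Throughout this section the algorithm is deterministic, has $S$ bits of memory, and is dynamic or order-oblivious. We first show that it effectively sees only $O(S)$ linear functions of its input. We then hide clusters from those functions.

### 2.1 From an algorithm to a subspace

**Lemma 2.1.** *Let $X$ be uniform on a set $A\subseteq\{0,1\}^N$ with $|A|\ge2^{N-S}$. Its covariance matrix satisfies $\Sigma\succeq I/8-\Gamma$ for some positive semidefinite $\Gamma$ of trace at most $S$.*

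*Proof.* Let $B_i=\mathbf E[X_i\mid X_{<i}]-\frac12$ and $Z_i=X_i-\frac12-B_i$. The binary entropy of $\frac12+y$ is at most $1-2y^2$, so the chain rule gives $\sum_i\mathbf EB_i^2\le S/2$.

The $Z_i$ are uncorrelated, with mean zero and variance $\frac14-\mathbf EB_i^2$. For every vector $v$,
$$\mathrm{Var}\langle v,Z\rangle\le2\,\mathrm{Var}\langle v,X\rangle+2\,\mathbf E\langle v,B\rangle^2 .$$
Take $\Gamma=\frac12\mathrm{diag}(\mathbf EB_i^2)+\mathbf E[BB^\top]$. □

**Lemma 2.2.** *Let $U$ be a set of $N$ points, let $0<\delta<1$, and let $n$ be a large enough constant times $N^5/\delta^2$. There are a number $M>0$ and a subspace $F\subseteq\mathbb R^U$ of dimension at most $16S$ with the following property. If $p_1,\dots,p_r$ are probability vectors on $U$ and all $p_i-p_1\perp F$, then there are $r$ legal streams that end in the same state and whose final multisets satisfy $\|P_i/M-p_i\|_1\le\delta$.*

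*Proof.* Put
$$T=\lceil(128N^2/\delta)^2\rceil,\qquad M=\frac{T}{32\sqrt N},\qquad g=\lceil\sqrt{TN}\rceil+1,$$
so that $2gN\le\delta M$. A *block* inserts a subset $x\in\{0,1\}^U$ in a fixed order. From any state, some set of at least $2^{N-S}$ blocks leads to one common state.

For a dynamic algorithm, let $A_1$ be such a set for the initial state, let $A_2$ be such a set for the state reached by $A_1$, and so on up to $A_T$. For an order-oblivious algorithm, let every $A_j$ equal $A_1$.

Let $\mu_j$ and $\Sigma_j$ be the mean and covariance of the uniform distribution on $A_j$, and let $\bar\Sigma$ be the average of the $\Sigma_j$. Let $F$ be spanned by the eigenvectors of $\bar\Sigma$ with eigenvalue below $1/16$. By Lemma 2.1, $\bar\Sigma\succeq I/8-\bar\Gamma$ with $\bar\Gamma\succeq0$ and $\mathrm{tr}\,\bar\Gamma\le S$. Every unit vector $v\in F$ has $v^\top\bar\Gamma v>1/16$, so $\dim F\le16S$.

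Fix $i$ and put $z=(M/T)(p_i-p_1)$. Since $z\perp F$, there is a vector $v$ with $\bar\Sigma v=z$ and $|v|\le16|z|\le1/\sqrt N$. Draw independent blocks $X_j\in A_j$ with
$$\Pr[X_j=x]=\frac{1+\langle v,x-\mu_j\rangle}{|A_j|}.$$
This is a probability distribution because $|x-\mu_j|\le\sqrt N$. It has mean $\mu_j+\Sigma_jv$ and total variance at most $N/4$. In both cases below, set $P_1=\lceil Mp_1\rceil+g\mathbf 1$.

*Dynamic case.* Some outcome $Y_i=\sum_jX_j$ is within distance $\sqrt{TN}/2$ of its mean $\sum_j\mu_j+M(p_i-p_1)$. The block sequences chosen in this way for $i=1,\dots,r$ all reach the same state.

Append to each the same updates, with net effect $P_1-Y_1$ and with insertions first. The final vector is $P_i=P_1+Y_i-Y_1$. Every coordinate of $P_i-Mp_i$ lies in $[1,2g]$. Hence the streams are legal, and $\|P_i-Mp_i\|_1\le\delta M$.

*Order-oblivious case.* Let $Q\ge\mathbf 1$ be a multiset and let $x,x'\in A_1$. Then $Q$ and $Q+x-x'$ have the same state: insert $x'$ or $x$ first, and then $Q-x'$.

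Draw $X_j'$ uniformly and independently from $A_1$, and set $Q_j=P_1+\sum_{l\le j}(X_l-X_l')$. Then
$$\mathbf EQ_j=P_1+(j/T)M(p_i-p_1)\ge g\mathbf 1 .$$
By Doob's inequality, $\max_j|Q_j-\mathbf EQ_j|\le\sqrt{TN}$ with probability at least $1/2$. For such an outcome every $Q_j\ge\mathbf 1$, so all the $Q_j$ have the state of $P_1$. For $i>1$ take $P_i=Q_T$. Again every coordinate of $P_i-Mp_i$ lies in $[1,2g]$.

All streams used have length $O(TN)$. □

**Corollary 2.3.** *In the setting of Lemma 2.2, suppose the algorithm is an $(a,b)$-approximation and $U$ has squared diameter at most $\Lambda$. There is a subspace $F$ of dimension at most $17S$ with the following property. If probability vectors $\gamma,\nu_1,\dots,\nu_r$ satisfy $\sum_i\|\nu_i-\gamma\|_F\le\delta$, then a single set $\mathcal C$ of at most $ak$ centers has*
$$\phi_{\mathcal C}(\nu_i)\le b\cdot\mathrm{OPT}(\nu_i)+4b\delta\Lambda\quad\text{for all }i.$$

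*Proof.* Add the constant functions to the subspace of Lemma 2.2. Let $e_i$ attain the minimum in (1) for $\nu_i-\gamma$. Its entries sum to zero. Let $J$ be the sum of the positive parts of all the $e_i$. Its total mass is some $\omega\le\delta/2$.

The vectors $p_i=(\nu_i-e_i+J)/(1+\omega)$ are probability vectors, their differences are orthogonal to $F$, and $\|p_i-\nu_i\|_1\le2\omega$. Lemma 2.2 gives streams with a common output and with $\|P_i/M-\nu_i\|_1\le2\delta$.

Let $\mathcal C$ be the projection of that output onto the convex hull of $U$. Projecting does not increase any potential. For centers in the hull, the potentials of $P_i/M$ and $\nu_i$ differ by at most $2\delta\Lambda$. Apply this to $\mathcal C$ and to optimal centers for $\nu_i$. □

**Lemma 2.4.** *Let $F\subseteq\mathbb R^U$ have dimension $m$. If a random vector $z$ satisfies $\mathbf E\langle f,z\rangle^2\le\lambda\,\mathrm{avg}(f^2)$ for every $f$, then $\mathbf E\|z\|_F\le\sqrt{\lambda m}$.*

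*Proof.* By the Kiefer–Wolfowitz theorem [KW60], there are a probability measure $\pi$ on $U$ and a basis $f_1,\dots,f_m$ of $F$, orthonormal in $L_2(\pi)$, such that $\sum_if_i(x)^2\le m$ for all $x\in U$.

If $f\in F$ has $\|f\|_\infty\le1$, its coefficient vector in this basis has length at most 1. So $\|z\|_F^2\le\sum_i\langle f_i,z\rangle^2$. The expectation of this sum is at most $\lambda\sum_i\mathrm{avg}(f_i^2)\le\lambda m$. □

### 2.2 Large approximation factors

Placing the data on $k$ random points gives $\lambda$ about $1/k$, and so only a linear bound. To do better, we place the centers on a code, which cancels the low Fourier coefficients, and add noise, which damps the high ones.

**Theorem 2.5.** *There is a constant $c>0$ such that, for all $a,b\ge1$, every deterministic $(a,b)$-approximation that is dynamic or order-oblivious uses $\Omega(k^{1+c/b}/(ab)^2)$ bits. This holds for multisets in $\{0,1\}^d$ with $d=O(\log k)$ and $n=\mathrm{poly}(k)$.*

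*Proof.* We may assume that $k$ is large and $a,b\le k$, since otherwise the bound is trivial. Set
$$\ell=\lfloor\log_2k\rfloor,\quad d=32\ell,\quad t=\ell/16,\quad r=\lceil4a\rceil,\quad\rho=\delta=\frac1{1000b}.$$
Let $U=\{0,1\}^d$, let $\gamma$ be uniform on $U$, and let $F$ be given by Corollary 2.3, with $\Lambda=d$.

Call a matrix $H\in\mathbb F_2^{d\times\ell}$ *good* if $H^\top\xi\ne0$ for every nonzero $\xi$ of Hamming weight $\mathrm{wt}(\xi)\le t$. There are at most $(ed/t)^t\le2^{0.66\ell}$ such $\xi$, so a uniform matrix is good with probability at least $1/2$.

Choose a uniform good $H$ and a uniform $y\in\mathbb F_2^d$. The *codewords* are the $2^\ell$ points $Hu+y$. Let $\nu$ be the distribution of a uniform codeword whose bits are flipped independently with probability $\rho$. Using the codewords as centers gives $\mathrm{OPT}(\nu)\le\rho d$.

For any $f$, Fourier expansion gives
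$$\langle f,\nu-\gamma\rangle=\sum_{\xi\ne0:\ H^\top\xi=0}\hat f(\xi)(1-2\rho)^{\mathrm{wt}(\xi)}(-1)^{\xi\cdot y}.$$
Square this and average over $y$, which removes the cross terms. Only vectors $\xi$ of weight above $t$ occur, each with probability at most $2\cdot2^{-\ell}\le4/k$. So Lemma 2.4 applies with
$$\lambda=(4/k)\,e^{-\rho\ell/4}.$$

Take independent copies $\nu_1,\dots,\nu_r$, and suppose that $r\sqrt{17S\lambda}\le\delta/2$. By Markov's inequality, $\sum_i\|\nu_i-\gamma\|_F\le\delta$ with probability at least $1/2$.

The copies have $r2^\ell=O(4^\ell)$ codewords in total. Before conditioning on goodness, the difference of any two is uniform. So a given pair is within Hamming distance $d/4$ with probability at most $4e^{-d/8}=4e^{-4\ell}$. There are $O(16^\ell)$ pairs, so with probability $1-o(1)$ no pair is this close.

Fix an outcome with both properties. Corollary 2.3 gives at most $ak$ centers $\mathcal C$ with
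$$\phi_{\mathcal C}(\nu_i)\le b\rho d+4b\delta d=d/200\quad\text{for all } i.$$
Each center is within squared distance $d/16$ of at most one codeword, and there are at least $2ak$ codewords. So the average of $D(w,\mathcal C)^2$ over codewords $w$ is at least $d/32$.

On the other hand, $D(w,\mathcal C)^2\le2D(x,\mathcal C)^2+2|x-w|^2$ for a noisy copy $x$ of $w$. The same average is therefore at most $d/100+2\rho d<d/32$, a contradiction.

Hence $S>\delta^2/(68r^2\lambda)=\Omega(k^{1+1/(4000b)}/(ab)^2)$. □

### 2.3 Factors close to one

As the factor approaches 1, the exponent of $k$ grows without bound.

**Theorem 2.6.** *There is a constant $c>0$ such that, for $0<\varepsilon\le1/10$ and $k\ge\varepsilon^{-6}$, every deterministic $(1+\varepsilon)$-approximation that is dynamic or order-oblivious uses $\Omega(k^{c/\sqrt\varepsilon})$ bits. This holds for multisets in $\{0,1\}^d$ with $d=O(\varepsilon^{-3}\log k)$ and $n=k^{O(1/\varepsilon)}$.*

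*Proof.* Set
$$s=\Big\lfloor\frac1{10\varepsilon}\Big\rfloor,\quad t=\lfloor\sqrt{s/800}\rfloor,\quad k_0=\lfloor k/s\rfloor,\quad q=k^3,\quad\delta=\frac1{100s}.$$

**The points.** Identify $U$ with the words $\mathbb Z_q^s$. In the *ideal* geometry, a word is the vector in $\{0,1\}^{sq}$ that has a 1 for each of its $s$ (position, symbol) pairs.

For the actual input, replace each symbol by a binary string of length $d_0=O(\varepsilon^{-2}\log q)$, with all pairwise Hamming distances in $(1\pm\varepsilon)d_0/2$. Random strings have this property. Measured in units of $d_0/4$, actual squared distances are within a factor $1\pm\varepsilon$ of ideal ones.

The cost of a cluster about its centroid is a nonnegative combination of pairwise squared distances. So actual and ideal values of $\mathrm{OPT}$ also agree within $1\pm\varepsilon$. Let $F$ be given by Corollary 2.3, with $\Lambda=2(1+\varepsilon)s$ in these units.

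**Matching moments.** Let $p$ be a polynomial of degree at most $t$ with $|p|\le1$ on $\{0,\dots,s\}$, and let $L=\max_{[0,s]}|p'|$. Then $|p|\le1+L/2$ on $[0,s]$. Markov's polynomial inequality gives $L\le(2t^2/s)(1+L/2)$. Thus $|p(1)-p(0)|\le4t^2/s\le1/200$.

By (1), there is a vector $e$ on $\{0,\dots,s\}$ with $\|e\|_1\le1/200$ such that
$$\psi=\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}}-e$$
is orthogonal to all polynomials of degree at most $t$. The positive and negative parts $e^+,e^-$ have the same mass, which we write as $\omega/8$. Then $\omega\le1/50$.

**The distributions.** For each position $j$, choose a list of $k_0$ independent uniform symbols. Define $\mu_w$ as follows: choose $w$ of the positions uniformly, fill each with a uniform entry of its list, and fill the others with uniform symbols. Thus $\mu_0$ is uniform on $U$. Put $z=\sum_w\psi(w)\mu_w$.

Let $\chi=\prod_j\chi_j$ be a character of $\mathbb Z_q^s$ that is nontrivial exactly on the set of positions $I$. Let $g_j(\chi_j)$ be the average of $\chi_j$ over list $j$. Then
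$$\sum_xz(x)\chi(x)=c_I\prod_{j\in I}g_j(\chi_j),\qquad c_I=\sum_w\psi(w)\binom w{|I|}\Big/\binom s{|I|}.$$
We have $c_I=0$ for $|I|\le t$, and $|c_I|\le3$ always.

For nontrivial $\chi_j$, the variables $g_j(\chi_j)$ have mean zero, are orthogonal to one another, and have second moment $1/k_0$. They are independent across $j$. So the displayed variables are orthogonal for distinct $\chi$, and Lemma 2.4 applies to $z$ with $\lambda=9k_0^{-(t+1)}$.

Take eight independent copies $\mu_{i,w}$ and $z_i$. Put $E_i^\pm=\sum_we^\pm(w)\mu_{i,w}$, and define the probability vectors
$$\nu_i=\frac{\mu_{i,1}+E_i^-+\sum_{l\ne i}E_l^+}{1+\omega},\qquad\gamma=\frac{\mu_0+\sum_lE_l^+}{1+\omega}.$$
Then $\nu_i-\gamma=z_i/(1+\omega)$.

Suppose that $8\sqrt{17S\lambda}\le\delta/2$. Then $\sum_i\|\nu_i-\gamma\|_F\le\delta$ with probability at least $1/2$. The probability that some position has a repeated symbol among its eight lists is at most $32sk_0^2/q<1/2$. Fix an outcome that satisfies the inequality and has no repeats.

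**Each $\nu_i$ has a good clustering.** In the ideal geometry, use as centers the $sk_0\le k$ unit vectors given by the lists of copy $i$. A word that contains one of these pairs pays $s-1$, and any other word pays $s+1$. So the ideal optimum is at most $s-1+2\omega\le s-0.96$.

Corollary 2.3 now gives at most $k$ centers whose actual potential on every $\nu_i$, and hence on their average $\bar\nu$, is at most
$$(1+\varepsilon)^2(s-0.96+8\delta s)\le s-0.65.\tag{2}$$

**The average has none.** In the ideal geometry, a cluster of $\bar\nu$ with mass $W$ and centroid $y$ costs $Ws-W|y|^2$. The coordinates of $y$ lie in $[0,1]$ and sum to $s$. Those below $1/(10s)$ contribute at most $1/10$ to $|y|^2$. Call the others *heavy*. There are at most $10s^2$ of them.

Under $\bar\nu$, two given coordinates are both 1 with probability at most $k_0^{-2}$. Apply $j\le1+\binom j2$ to the number $j$ of heavy coordinates present in a word, and average over the cluster. This shows that the heavy coordinates of $y$ sum to at most $1+50s^4/(Wk_0^2)$. Therefore
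$$W|y|^2\le W/10+W\max_vy_v+50s^4/k_0^2 .$$

The middle term is the mass of the words in the cluster that share one coordinate. The components $\mu_{i,1}$ of $\bar\nu$ contribute at most $1/(8sk_0)+1/q$ to it. The remaining components contribute at most $\omega$ in total over all clusters.

Sum over at most $k$ clusters, using $sk_0\ge k/2$ and $k\ge(10s)^6$:
$$\sum W|y|^2\le\frac1{10}+\frac14+\frac1{k^2}+\frac1{50}+\frac{200s^6}k<0.4 .$$
The actual optimum of $\bar\nu$ is thus at least $(1-\varepsilon)(s-0.4)\ge s-0.5$, contradicting (2).

Hence $S=\Omega(\delta^2k_0^{t+1})$. Since $k_0\ge\sqrt k$ and $\delta^2=\Omega(k^{-1/3})$, this is $\Omega(k^{(t+1)/6})$. Finally, $t+1=\Omega(1/\sqrt\varepsilon)$. □

## 3 A single pass sketch for $k$-means

We now give a summary that matches Theorem 2.5 up to the constant in the exponent. It consists of counters $\sum_xP(x)\psi(x)$ with $\psi(x)=\pm1$. Such counters support deletions. Summaries of different blocks are combined by addition, so a hierarchy of any depth gives the same result.

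### 3.1 Counters and rounding

**Lemma 3.1.** *Let $h$ be a random map from a finite set $V$ to a set of labels, let $K\ge1$, and let $0<\delta<1$. There are $m=O(K\delta^{-5}\log2|V|)$ vectors $\psi_1,\dots,\psi_m\in\{\pm1\}^V$ with the following property. Let $L$ be any random set of labels, jointly distributed with $h$, with $\mathbf E|L|\le K$. Let $f(x)=\Pr[h(x)\in L]$. Then every $z$ orthogonal to all the $\psi_i$ satisfies $|\langle f,z\rangle|\le\delta\|z\|_1$.*

*Proof.* Obtain each $\psi_i$ from an independent copy of $h$ by giving the labels independent uniform signs. Put $s=\lceil10^5K/\delta^4\rceil$. Consider the at most $(2|V|)^s$ vectors $z'$ that are averages of $s$ signed coordinate vectors. Call such a $z'$ *visible* if, with probability at least $\delta/8$,
$$\sum_{\text{labels }l}z'(h^{-1}(l))^2\ge\frac{\delta^3}{128K}.$$

By the Paley–Zygmund inequality, the square of a sum with random signs is at least half its mean with probability at least $1/12$. So for visible $z'$, each $i$ independently has $\langle\psi_i,z'\rangle^2\ge\delta^3/(256K)$ with probability at least $\delta/96$. By Chernoff's bound, except with probability $e^{-\delta m/768}$,
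$$\frac1m\sum_i\langle\psi_i,z'\rangle^2\ge\frac{\delta}{192}\cdot\frac{\delta^3}{256K}>\frac2s.\tag{3}$$
For $m$ as stated, a union bound lets us fix the $\psi_i$ so that (3) holds for all visible $z'$.

Suppose that $z$ is orthogonal to all the $\psi_i$, with $\|z\|_1=1$ and $|\langle f,z\rangle|>\delta$. Sample $s$ coordinates independently with probabilities $|z(x)|$. Let $z'$ be the average of the corresponding coordinate vectors, signed as in $z$.

For every $g\in[-1,1]^V$ we have $\mathbf E\langle g,z'-z\rangle^2\le1/s$. So some outcome satisfies
$$\langle f,z'-z\rangle^2+\frac1m\sum_i\langle\psi_i,z'\rangle^2\le\frac2s .$$
This $z'$ violates (3). We show that it is visible, which is a contradiction.

We have $\mathbf E|z'(h^{-1}(L))|\ge|\langle f,z'\rangle|\ge\delta/2$, and the variable is at most 1. So it is at least $\delta/4$ with probability at least $\delta/4$. Also $|L|\le8K/\delta$ except with probability $\delta/8$. When both events occur, the Cauchy–Schwarz inequality gives the bound that defines visibility. □

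**Lemma 3.2.** *For every $\eta>0$ there is a map $\pi:\mathbb R^d\to\mathbb R^d$ that moves each point by at most $\eta$ and takes at most $d+1$ values on any ball of radius $\eta/(12d^{3/2})$.*

*Proof.* Take $d+1$ cubic grids of side $w=\eta/\sqrt d$, the $j$-th shifted by $jw/(d+1)$ in every coordinate. Put $g=w/(2d+2)$. Each coordinate of $x$ is at distance less than $g$ from a wall of at most one grid. So in some grid, $x$ is at distance at least $g$ from all walls.

Map $x$ to the center of its cell in the first such grid. Two points at distance less than $g$ that use the same grid lie in the same cell. The ball in the statement has diameter less than $g$. □

### 3.2 Combining the scales

The last ingredient is a randomized test of whether a point is near a set of centers. The randomness is used only to prove that good counters exist.

**Definition 3.3** (Proximity test)**.** A $(K,\beta,\varepsilon)$-test, with $\beta\ge1$, is a random map $h$ on $\mathbb R^d$ together with a random label set $L(\mathcal C)$ for every set $\mathcal C$ of at most $k$ centers. We require that $\mathbf E|L(\mathcal C)|\le K$. We also require that $f_{\mathcal C}(x)=\Pr[h(x)\in L(\mathcal C)]$ satisfy the following, where $u=D(x,\mathcal C)$:

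(i) if $u\le1$, then $1-f_{\mathcal C}(x)\le\varepsilon e^{1-1/u}$, read as 0 when $u=0$;

(ii) if $u\ge\beta$, then $f_{\mathcal C}(x)\le\varepsilon$.

Given a test, put $\tau=\varepsilon/(\beta^2n)$ and $r_j=(1+\varepsilon)^j$. We use the $J$ scales $j_0\le j\le j_1$. Here $j_0$ is the largest index with $r_{j_0-1}^2\le\tau$, and $j_1$ is the smallest with $r_{j_1}\ge\Delta\sqrt d$. Set
$$\theta=\min\Big\{\varepsilon,\ \frac1{2+2\ln(r_{j_1}^2/\tau)}\Big\},\qquad\delta=\frac{\varepsilon\theta^2}{576Jd^3}.$$
Let $\pi_j$ be the map of Lemma 3.2 for $\eta=\theta r_j$, and let $V_j$ be its image on $\{1,\dots,\Delta\}^d$. Lemma 3.1 gives two families of sign vectors on $V_j$:

- $\Psi_j$, for the map $x\mapsto h(x/r_j)$, with parameters $K$ and $\delta$;
- $\Psi_j'$, for the identity map, with parameters $2k(d+1)$ and $1/4$.

> 1. Maintain $|P|$, and the counter $\sum_xP(x)\psi(\pi_j(x))$ for every scale $j$ and every $\psi\in\Psi_j\cup\Psi_j'$.
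> 2. At the end, among all multisets of grid points with these values, find a multiset $P'$ that minimizes $\mathrm{OPT}(P')$.
> 3. Return the centroids of an optimal clustering of $P'$.

Algorithm 1: The multi-scale sign sketch

**Theorem 3.4.** *Given a $(K,\beta,\varepsilon)$-test with $\varepsilon$ below a suitable absolute constant, Algorithm 1 is a deterministic, dynamic and order-oblivious $(1+O(\varepsilon))\beta^2$-approximation. It uses $(K+k)\,\mathrm{poly}(d,\log n\Delta\beta,1/\varepsilon)$ bits.*

The proof is in the Appendix. At each scale, the family $\Psi_j'$ forces the rounded versions of $P$ and $P'$ to differ in few points. The family $\Psi_j$ then makes that difference negligible for every set of centers at once.

### 3.3 Memory-approximation tradeoffs

**Lemma 3.5.** *Let $0<\varepsilon\le1/10$.*

*(a) There is a test with $\beta=1+O(\varepsilon)$ and $K=(k/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$.*

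*(b) For fixed $\varepsilon$ and every $R\ge1$, there is a test with $\beta=O(R)$ and $K=k^{1+O(1/R^2)}\,\mathrm{polylog}(k)$.*

*Proof.* Let $t=\lceil2\varepsilon^{-2}\ln(4k/\varepsilon)\rceil$, and let $G$ be a $t\times d$ matrix of independent $N(0,1/t)$ entries. By the standard chi-square bounds, each of the events $|Gv|\ge(1+\lambda)|v|$ and $|Gv|\le(1-\lambda)|v|$ has probability at most $e^{-t\lambda^2/2}$, for $v\ne0$.

We choose radii $R<R'$ below. By Rogers's theorem [Rog57], $\mathbb R^t$ has a periodic covering by balls of radius $R$ with density $\vartheta=O(t\log t)$. Let $Y$ be a uniformly random translate of its set of centers.

Let $h(x)$ be the point of $Y$ nearest to $Gx$. Let $L(\mathcal C)$ consist of the points of $Y$ within distance $R'$ of $G\mathcal C$. Then
$$\mathbf E|L(\mathcal C)|\le k\vartheta(R'/R)^t.$$
The offset $y=h(x)-Gx$ has $|y|\le R$. It is independent of $G$, because the law of $Y$ is invariant under translation.

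If $h(x)\in L(\mathcal C)$, then $|G(x-c)|\le R+R'$ for some $c\in\mathcal C$. A union bound over the centers gives (ii) with $\beta=(R+R')/(1-\varepsilon)$.

For (i), let $c$ be the center nearest to $x$, and put $v=x-c$ and $u=|v|\le1$. The test accepts if $|y+Gv|\le R'$, which always holds when $u=0$. For $u>0$, put $w=1/u-1$. Since $(1+\varepsilon)/u-1\ge\varepsilon+w$,
$$\Pr[|Gv|>1+\varepsilon]\le e^{-t\varepsilon^2/2-t\varepsilon w}\le(\varepsilon/2)e^{-w}.\tag{4}$$

For (a), take $R=\varepsilon$ and $R'=1+2\varepsilon$. Then (4) gives (i).

For (b), put $A=\sqrt{2\ln(2/\varepsilon)}$ and $R'^2=R^2+4+2AR/\sqrt t$, so that $R'=O(R)$. We have
$$|y+Gv|^2\le R^2+|Gv|^2+2\langle y,Gv\rangle.$$
Given $y$, the inner product is a centered Gaussian of variance at most $R^2u^2/t$. It exceeds $AR/\sqrt t$ with probability at most $e^{-A^2/(2u^2)}\le(\varepsilon/2)e^{-w}$. Together with (4), this gives (i). Finally,
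$$(R'/R)^t\le\exp\big(2t/R^2+A\sqrt t/R\big)\le\exp\big(3t/R^2+A^2/4\big),$$
and $t=O(\log k)$ for fixed $\varepsilon$. □

Putting the pieces together, we obtain:

**Theorem 3.6.** *For multisets of at most $n$ points of $\{1,\dots,\Delta\}^d$, and with no restriction on computation, there are deterministic algorithms, both dynamic and order-oblivious, that give:*

*(a) a $(1+\varepsilon)$-approximation with $(k/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,\mathrm{poly}(d,\log n\Delta)$ bits, for every $0<\varepsilon\le1/2$;*

*(b) a $b$-approximation with $k^{1+O(1/b)}\,\mathrm{poly}(d,\log n\Delta)$ bits, for every $b\ge2$.*

*Proof.* Part (a) follows from Theorem 3.4 and Lemma 3.5(a), after rescaling $\varepsilon$. It implies (b) when $b$ is below any fixed constant.

For larger $b$, use Lemma 3.5(b) with a small constant $\varepsilon$ and $R=\min\{c_0\sqrt b,\sqrt{\log_2k}\}$, where $c_0>0$ is a small constant. □

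## A Appendix

### A.1 Future work

We have not optimized the constants in the exponent $1+\Theta(1/b)$. Near $b=1$, the exponent lies between order $\varepsilon^{-1/2}$ and order $\varepsilon^{-2}\log(1/\varepsilon)$. We do not know an explicit sketch of the size in Theorem 3.6(b) with polynomial-time decoding. Our lower bounds use repeated points, and we leave open the case in which all points present must be distinct.

### A.2 Proof of Theorem 3.4

There are $O(J(K\delta^{-5}+kd)\,d\log2\Delta)$ counters of $O(\log n)$ bits each, which gives the memory bound.

For the approximation, let $f_{\mathcal C,j}(x)=f_{\mathcal C/r_j}(x/r_j)$ and $w_j=r_j^2-r_{j-1}^2\le2\varepsilon r_j^2$. Define a surrogate potential by
$$\tilde\phi_{\mathcal C}(x)=\sum_{j=j_0}^{j_1}w_j\big(1-f_{\mathcal C,j}(\pi_j(x))\big),\qquad\tilde\phi_{\mathcal C}(P)=\sum_xP(x)\tilde\phi_{\mathcal C}(x).$$

**Lemma A.1.** *Let $x$ and the at most $k$ centers $\mathcal C$ lie in $[1,\Delta]^d$, and let $u=D(x,\mathcal C)$. Then*
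$$\tilde\phi_{\mathcal C}(x)\le(1+O(\varepsilon))u^2+\tau\qquad\text{and}\qquad u^2\le(1+O(\varepsilon))\beta^2\big(\tilde\phi_{\mathcal C}(x)+\tau\big).$$

*Proof.* The scaled distance $v_j=D(\pi_j(x),\mathcal C)/r_j$ is within $\theta$ of $u/r_j$. For the first inequality, split the scales into three groups.

- Scales with $u/r_j>1-\theta$ have total weight at most $u^2/(1-\theta)^2$.
- For scales with $\theta\le u/r_j\le1-\theta$, we have $v_j\le\min\{1,2u/r_j\}$. Since $e^{1-1/v}\le4v^3$, property (i) bounds their contribution by $\sum_{r_j\ge u}2\varepsilon r_j^2\cdot32\varepsilon(u/r_j)^3=O(\varepsilon)u^2$.
- For scales with $u/r_j<\theta$, we have $v_j\le2\theta$. They contribute at most $r_{j_1}^2e^{1-1/(2\theta)}\le\tau$.

For the second inequality, property (ii) shows that every scale with $r_j\le u/(\beta+\theta)$ contributes at least $(1-\varepsilon)w_j$. Since $u\le r_{j_1}$, these weights sum to at least $u^2/((1+\varepsilon)(\beta+\theta))^2-\tau$. This last bound also holds if there is no such scale. □

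Next we compare the input $P$ with the multiset $P'$ found by the algorithm. By the choice of $P'$, we have $\mathrm{OPT}(P')\le\mathrm{OPT}(P)$.

**Lemma A.2.** *For every set $\mathcal C$ of at most $k$ centers, $|\tilde\phi_{\mathcal C}(P)-\tilde\phi_{\mathcal C}(P')|\le\varepsilon\cdot\mathrm{OPT}(P)$.*

*Proof.* Let $z_j=\pi_j(P)-\pi_j(P')\in\mathbb R^{V_j}$. It is orthogonal to $\Psi_j\cup\Psi_j'$.

Take balls of radius $\theta r_j/(12d^{3/2})$ around optimal centers of $P$ and of $P'$. By Lemma 3.2, their images lie in a set $H$ of at most $2k(d+1)$ points. At most $288d^3\,\mathrm{OPT}(P)/(\theta r_j)^2$ points of $P$ and $P'$ together lie outside the balls. This bounds the $\ell_1$ mass of $z_j$ outside $H$.

Apply the guarantee of $\Psi_j'$ to the subsets of $H$ on which $z_j$ is positive and negative. It shows that $H$ carries at most half of $\|z_j\|_1$. Hence
$$\|z_j\|_1\le576d^3\,\mathrm{OPT}(P)/(\theta r_j)^2.\tag{5}$$

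Since $|P|=|P'|$, the difference in the statement equals $|\sum_jw_j\langle f_{\mathcal C,j},z_j\rangle|$. By the guarantee of $\Psi_j$, this is at most $\sum_jr_j^2\delta\|z_j\|_1\le\varepsilon\cdot\mathrm{OPT}(P)$. □

To finish the proof of the theorem, let $\mathcal C$ be the output, so that $\phi_{\mathcal C}(P')\le\mathrm{OPT}(P)$. The two lemmas give
$$\begin{aligned}
\phi_{\mathcal C}(P)&\le(1+O(\varepsilon))\beta^2\big(\tilde\phi_{\mathcal C}(P')+\varepsilon\,\mathrm{OPT}(P)+n\tau\big)\\
&\le(1+O(\varepsilon))\beta^2\,\mathrm{OPT}(P)+O(\varepsilon).
\end{aligned}$$

If $\mathrm{OPT}(P)>0$, then two distinct grid points share a center in the optimum. So $\mathrm{OPT}(P)\ge1/2$, and the additive term is absorbed.

If $\mathrm{OPT}(P)=0$, then $\mathcal C$ is the support of $P'$. So $\phi_{\mathcal C}(P)$ is an integer smaller than 1, and hence is zero. □

### A.3 Comparison with randomized algorithms

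Nearly linear memory with randomization is due to [HSYZ18]. Because our lower bounds use repeated points, we check that $k\,\mathrm{poly}(d,\log n\Delta,1/\varepsilon)$ bits also suffice for multisets, with success probability $2/3$.

We use two known linear sketches of an integer vector $z$. Each has size polynomial in $1/\delta$ and in the logarithms of the dimension, the entries and the inverse failure probability. One estimates $\|z\|_1$ within a factor $1\pm\delta$ [Ind06]. The other returns a coordinate and its sign, with the coordinate distributed within total variation distance $O(\delta)$ of $|z(x)|/\|z\|_1$ [JST11].

Take $f_{\mathcal C}$ to be the indicator of $D(x,\mathcal C)\le1$. It satisfies (i) and (ii) with $\beta=1+\varepsilon$, so Lemma A.1 applies. In Algorithm 1, replace $\Psi_j$ by a norm sketch and $O(\delta^{-2}kd\log(n\Delta J))$ samplers of $\pi_j(P)$. Choose $P'$ using only $|P|$ and the families $\Psi_j'$. Then $P'$ is independent of the random sketches, and (5) still holds.

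By linearity we obtain sketches of each $z_j$. There are $\exp(O(kd\log n\Delta))$ sets $\mathcal C$ whose centers are centroids of at most $n$ grid points. By Hoeffding's inequality, the samples estimate $\langle f_{\mathcal C,j},z_j\rangle$ within $O(\delta)\|z_j\|_1$ for all these sets and all $j$ at once. This determines every such $\tilde\phi_{\mathcal C}(P)$ within $O(\varepsilon)\,\mathrm{OPT}(P)$.

If all the $z_j$ vanish, then $P=P'$, because the finest rounding is injective on the grid, and we solve the problem exactly. Otherwise (5) gives $\mathrm{OPT}(P)>0$, and by Lemma A.1 the set with the smallest estimate is a $(1+O(\varepsilon))$-approximation.
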